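# Relative entropy and measurability along a curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative entropy is characterized by three algebraic axioms and measurability in its second argument. We ask where else the measurability could be assumed. A single line segment of pairs of distributions is enough exactly when its expected score is not identically zero. The same holds for any rational curve whose likelihood ratios have only real zeros and poles. For such curves defined over $\mathbb Q$, we find all the solutions measurable along the curve. Unless the condition is vacuous, they correspond to the differential operators on the field $\mathbb R$ up to an order determined by the curve, and every order occurs. For a semialgebraic set that is convex, or that contains a segment along which a likelihood ratio varies, the only obstruction comes from the likelihood equations of statistical models.

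## 1 Introduction

The relative entropy of two finite probability distributions,
$$
H(\mathbf p\,\|\,\mathbf r)=\sum_{i:\,p_i>0}p_i\log\frac{p_i}{r_i},
$$
is invariant under permutations, vanishes when $\mathbf p=\mathbf r$, and satisfies a chain rule. Call any function with these three properties a **solution**. Leinster [14], building on Baez and Fritz [2], proved that a solution measurable in $\mathbf r$ is a multiple of $H$. An earlier theorem of Kannappan and Ng [11] had assumed measurability in each argument.

The choice of argument matters. Let $d$ be a derivation of $\mathbb R$, that is, an additive map with $d(xy)=x\,d(y)+y\,d(x)$. Then
$$
cH(\mathbf p\,\|\,\mathbf r)-\sum_{i:\,p_i>0}p_i\,\frac{d(r_i)}{r_i}\tag{1}
$$
is a solution, and it is continuous in $\mathbf p$. So on which sets of pairs $(\mathbf p,\mathbf r)$ is it enough to assume measurability? The sharpest answers that we know of, due to Leinster and to Gselmann and Maksa [8], concern only lines on which one argument is held fixed (Remark 3.9).

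For an algebraic curve $(\mathbf p(t),\mathbf r(t))$, the relevant quantity is the **expected score** $\sum p_ir_i'/r_i$. Call the curve **elementary** if $\mathbf p$ is constant, or if the curve is rational and the ratios $p_i/r_i$ have only real zeros and poles. Every line segment is elementary. We prove that measurability along one elementary curve characterizes relative entropy if and only if the expected score is not identically zero.

This is the lowest case of a more precise result, Theorem 3.1. Every curve has an *index* $e\in\{0,1,\ldots,\infty\}$, which is $0$ just when the expected score is not identically zero. Every differential operator on the field $\mathbb R$ gives a solution, by acting formally on the logarithms in $H$. If an elementary curve has finite index $e$, then any solution measurable along it comes from an operator of order at most $e$. The converse holds if $e\le1$ or the curve is defined over $\mathbb Q$, and all indices occur. Thus, measurability in the second argument and in the first are levels $0$ and $1$ of an infinite hierarchy.

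The expected score vanishes when $\mathbf r$ solves the likelihood equations for the data $\mathbf p$ in a fixed statistical model. Theorem 4.1 shows that nothing else can go wrong for a semialgebraic set containing an elementary curve of finite index. We do not know whether that proviso can be removed. In high dimension, no such hypothesis is needed: for distributions on $n$ elements, any $C^1$ manifold of pairs of dimension at least $n$ is enough, and this bound is sharp (Theorem 4.4).

Section 2 constructs the solutions of finite order, Section 3 treats curves, and Section 4 treats larger sets.

## 2 Solutions of finite order

Let $\Delta_n$ be the set of probability distributions on $\{1,\ldots,n\}$, and let $A_n$ consist of the pairs $(\mathbf p,\mathbf r)\in\Delta_n\times\Delta_n$ such that $r_i=0$ implies $p_i=0$. Write $\mathbf w\circ(\mathbf p^1,\ldots,\mathbf p^n)$ for the concatenation of $w_1\mathbf p^1,\ldots,w_n\mathbf p^n$. Formally, a solution is a sequence of functions $(I\colon A_n\to\mathbb R)_{n\ge1}$ with the following properties.

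**Symmetry.** $I(\mathbf p\,\|\,\mathbf r)$ is unchanged when the same permutation is applied to $\mathbf p$ and $\mathbf r$.

**Vanishing.** $I(\mathbf p\,\|\,\mathbf p)=0$.

**Chain rule.** For $(\mathbf w,\tilde{\mathbf w})\in A_n$ and $(\mathbf p^i,\tilde{\mathbf p}^i)\in A_{k_i}$,
$$
I\bigl(\mathbf w\circ(\mathbf p^1,\ldots,\mathbf p^n)\,\big\|\,\tilde{\mathbf w}\circ(\tilde{\mathbf p}^1,\ldots,\tilde{\mathbf p}^n)\bigr)=I(\mathbf w\,\|\,\tilde{\mathbf w})+\sum_i w_iI(\mathbf p^i\,\|\,\tilde{\mathbf p}^i).
$$

A function $L\colon(0,\infty)\to\mathbb R$ is **logarithmic** if $L(xy)=L(x)+L(y)$. For such an $L$, put
$$
H_L(\mathbf p\,\|\,\mathbf r)=\sum_{i:\,p_i>0}p_iL(p_i/r_i).
$$

**Lemma 2.1.** *The solutions are exactly the functions $H_L$, and $H_L$ determines $L$.*

**Proof.** The axioms for $H_L$ are checked as for $H$, and $H_L((1,0)\,\|\,(\alpha,1-\alpha))=-L(\alpha)$.

For the converse, we follow Leinster's argument, omitting measurability. Given a solution $I$, put $K(\alpha)=I((1,0)\,\|\,(\alpha,1-\alpha))$ for $0<\alpha\le1$. Lemmas 2.2 and 2.3 of [14] use only the three axioms. They state that $K(\alpha\beta)=K(\alpha)+K(\beta)$, and that
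$$
I(\mathbf p\,\|\,\mathbf r)=K(R)+I\bigl((p_1,\ldots,p_k)\,\big\|\,(r_1,\ldots,r_k)/R\bigr)\tag{2}
$$
whenever $p_{k+1}=\cdots=p_n=0$ and $R=r_1+\cdots+r_k$. Extend $-K$ to a logarithmic function $L$.

If $\mathbf p$ has full support, choose $\alpha>0$ with $\alpha\mathbf p\le\mathbf r$. By (2) and vanishing, the value of $I$ at $((\mathbf p,\mathbf 0),(\alpha\mathbf p,\mathbf r-\alpha\mathbf p))$ is $-L(\alpha)$. By symmetry and the chain rule, it is also $I(\mathbf p\,\|\,\mathbf r)-\sum p_iL(\alpha p_i/r_i)$. Hence $I=H_L$ at $(\mathbf p,\mathbf r)$. The general case follows, since $I$ and $H_L$ are symmetric and both satisfy (2). $\square$

We recall Grothendieck's definition of differential operator ([6], §16.8). Regard $T=\mathbb R\otimes_{\mathbb Q}\mathbb R$ as an $\mathbb R$-algebra by identifying $x$ with $x\otimes1$, and write
$$
\hat x=1\otimes x,\qquad \delta x=\hat x-x.
$$
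The map $\delta$ is additive and vanishes on $\mathbb Q$. The kernel $\mathfrak m$ of the multiplication map $T\to\mathbb R$ is spanned over $\mathbb R$ by the elements $\delta x$. By polarization, $\mathfrak m^k$ is spanned by the elements $(\delta x)^k$.

Additive maps $D\colon\mathbb R\to\mathbb R$ correspond to $\mathbb R$-linear maps $\lambda\colon T\to\mathbb R$, via $\lambda(\hat x)=D(x)$. One calls $D$ a **differential operator of order at most $m$** if $\lambda(\mathfrak m^{m+1})=0$. The operators of order $0$ are the maps $x\mapsto cx$, and those of order at most $1$ are the maps $x\mapsto cx+d(x)$ with $d$ a derivation. Nonzero derivations exist [13], and the $m$-fold composite of one has order exactly $m$ ([12], Theorem 1.2).

In the local ring $T_m=T/\mathfrak m^{m+1}$, define
$$
\log(x+\nu)=\log x+\sum_{k=1}^m\frac{(-1)^{k-1}}{k}\Bigl(\frac\nu x\Bigr)^k\qquad(x>0,\ \nu\in\mathfrak m).
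$$
This turns products into sums. So for $D$ of order at most $m$, we obtain a logarithmic function
$$
L_D(x)=\lambda(\log\hat x).
$$
We say that $L_D$, and the solution $H_{L_D}$, have **order at most $m$**. The solutions of order $0$ are the multiples of $H$. Those of order at most $1$ are the functions (1), since $\sum d(p_i)=d(1)=0$.

For $z\in\mathbb R$, the function $\psi_z(s)=\lambda(\log(1+s\hat z))$ is smooth in the real variable $s$ where $1+sz>0$. At rational points $q$ of its domain,
$$
\psi_z(q)=L_D(1+qz),\qquad\psi_z'(q)=D\Bigl(\frac z{1+qz}\Bigr).\tag{3}
$$
In particular, $L_D$ determines $D$, so there are solutions of every exact order.

The next theorem recognizes finite order. Write $\nabla_yf(x)=f(x+y)-f(x)$.

**Theorem 2.2.** *Let $L$ be logarithmic, let $m\ge0$, and put $f(x)=x^mL(x)$. The following are equivalent:*

1. *for some $N\ge1$, the quantity $\nabla_{y_1}\cdots\nabla_{y_N}f(1)$ is bounded for $(y_1,\ldots,y_N)$ near $0$;*
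2. *$L$ has order at most $m$.*

A **generalized monomial** of degree $k$ is a function $x\mapsto B(x,\ldots,x)$, where $B\colon\mathbb R^k\to\mathbb R$ is symmetric and additive in each variable. Its $k$-fold difference with steps $y_1,\ldots,y_k$ is $k!\,B(y_1,\ldots,y_k)$. A **generalized polynomial** is a finite sum $g=\sum g_k$ of these. It determines its components, since $g(qx)=\sum q^kg_k(x)$ for $q\in\mathbb Q$.

Call a function **somewhere bounded** if it is bounded on a measurable set of positive Lebesgue measure. That set can be taken to be compact. We use two standard facts: a somewhere bounded generalized polynomial is an ordinary polynomial [16], and a somewhere bounded logarithmic function is a multiple of $\log$ [13].

**Lemma 2.3.** *Any function $f$ satisfying condition 1 differs from a generalized polynomial by a function bounded near $1$.*

**Proof.** First suppose that $g\colon[-\varepsilon,\varepsilon]\to\mathbb R$ satisfies $|g(y+y')-g(y)-g(y')|\le C$ whenever this is defined. Put $\tilde g(k\varepsilon+y)=kg(\varepsilon)+g(y)$ for $k\in\mathbb Z$ and $0\le y<\varepsilon$. Then $\tilde g$ satisfies the same inequality on $\mathbb R$ with constant $2C$, and $|\tilde g-g|\le C$ on $[-\varepsilon,\varepsilon]$. By Hyers's theorem [10], $\lim_k2^{-k}\tilde g(2^ky)$ is an additive function within $2C$ of $\tilde g$. Thus $g$ has an additive approximation that depends linearly on $g$.

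Now use induction on $N$, the case $N=1$ being trivial. For $N>1$, put
$$
\beta(y_1,\ldots,y_{N-1})=\nabla_{y_1}\cdots\nabla_{y_{N-1}}f(1).
$$
Since $\nabla_{y+y'}-\nabla_y-\nabla_{y'}=\nabla_y\nabla_{y'}$, this is additive in each variable up to a bounded error, on a small cube centred at $0$.

Apply the approximation in each variable in turn. Each step changes the function by a bounded amount and, by linearity, preserves exact additivity in the earlier variables. The result extends from the cube to a multi-additive function $B$ by rational scaling. As $\beta$ is symmetric, we may symmetrize $B$. Then $f(x)-B(x,\ldots,x)/(N-1)!$ satisfies the hypothesis for $N-1$. $\square$

**Lemma 2.4.** *Let $L$ be logarithmic. If $x^mL(x)$ differs from a generalized polynomial by a function bounded near $1$, then for some $c$, the function $x^m(L(x)-c\log x)$ is the restriction of a generalized monomial of degree $m$.*

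**Proof.** Put $f(x)=x^mL(x)$, and let $\sum g_k$ be the generalized polynomial. Take a rational $q\ne1$ close to $1$. Since $f(qx)-q^mf(x)=q^mL(q)x^m$, the function $\sum(q^k-q^m)g_k$ is bounded near $1$. So $g_k$ is an ordinary monomial for each $k\ne m$.

Subtracting a multiple of $x^m$, we may assume that $g_m(1)=0$. Put $L_0(x)=g_m(x)/x^m$, so that $b=L-L_0$ is bounded near $1$. For fixed $y$ near $1$,
$$
g_m(xy)/y^m-g_m(x)=x^m\bigl(L(y)-b(xy)+b(x)\bigr).
$$
The left-hand side is a generalized monomial of degree $m$ in $x$, and the right-hand side is bounded near $x=1$. Both are therefore a constant times $x^m$. Hence $L_0(xy)-L_0(x)$ is independent of $x>0$.

The numbers $y$ with this property form a group, so all $y>0$ have it. Thus $L_0$ is logarithmic. So is $b$, giving $b=c\log$. $\square$

We will twice use the polynomial identity
$$
\sum_{k=0}^M(-1)^k\binom Mk(X+k)^M\prod_{\substack{0\le l\le M\\ l\ne k}}(Y+l)=M!\,(X-Y)^M.\tag{4}
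$$
It holds because both sides have degree at most $M$ in $Y$ and agree at $Y=0,-1,\ldots,-M$.

**Lemma 2.5.** *Let $L$ be logarithmic. If $x^mL(x)$ is the restriction of a generalized monomial of degree $m$, then $L$ has order at most $m$.*

**Proof.** If $m=0$ then $L=0$. Otherwise, write $x^mL(x)=B(x,\ldots,x)$ and put $D(y)=mB(y,1,\ldots,1)$.

For $x>0$ and $y\in\mathbb R$, expanding $B$ gives a rational function $\phi_{x,y}$ such that $\phi_{x,y}(q)=L(x+qy)$ for all $q\in\mathbb Q$ with $x+qy>0$. Since $B(1,\ldots,1)=0$, we have $\phi_{1,z}'(0)=D(z)$. Since $L$ is logarithmic,
$$
\phi_{x,y}(q+h)-\phi_{x,y}(q)=\phi_{1,\,y/(x+qy)}(h)
$$
for small rational $h$. Hence
$$
\phi_{x,y}'(q)=D\Bigl(\frac y{x+qy}\Bigr).\tag{5}
$$
At $q=0$, this says that
$$
x^{m+1}D(y/x)=mx\,B(y,x,\ldots,x)-my\,B(x,\ldots,x).
$$
The right-hand side is a generalized monomial of degree $m$ in $x$, so its $(m+1)$-fold difference vanishes:
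$$
\sum_{k=0}^{m+1}(-1)^k\binom{m+1}k(x+k)^{m+1}D\Bigl(\frac y{x+k}\Bigr)=0.
$$
Take $y=\prod_{l=0}^{m+1}(x+l)$, and use (4) with $M=m+1$, $X=x$ and $Y=\hat x$. We obtain $\lambda((\delta x)^{m+1})=0$ for all $x>0$, hence for all $x$. So $D$ has order at most $m$.

Finally, let $z>-1$. By (3) and (5), the smooth functions $\psi_z$ and $\phi_{1,z}$ on $[0,1]$ have the same derivative at every rational point. Both vanish at $0$, so they agree at $1$. That is, $L_D(1+z)=L(1+z)$. $\square$

**Proof of Theorem 2.2.** Lemmas 2.3–2.5 show that condition 1 implies condition 2. Conversely, the series for $\log\hat x$ expresses $x^mL_D(x)$ as $D(1)x^m\log x$ plus a generalized monomial of degree $m$, so we can take $N=m+1$. $\square$

**Remarks 2.6.**

1. Lemma 2.1 is essentially known. For distributions of full support, see Theorem 4.2.3 of Ebanks, Sahoo and Sander [5], as applied in [8].
2. Lemma 2.3 is a local form of a theorem of Albert and Baker [1]. The local version of Hyers's theorem in its first paragraph goes back to Skof [15].

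## 3 Curves

A **curve** is a map $\gamma=(\mathbf p,\mathbf r)\colon J\to A_n$ on an open interval $J$, each of whose coordinates is analytic, algebraic over $\mathbb R(t)$, and either identically zero or everywhere positive. Sums over $i$ run over the support of $\mathbf p$. Write $\rho_i=p_i/r_i$ for the **likelihood ratios**.

The curve is **split** if the $p_i$ and $\rho_i$ are rational functions and all the complex zeros and poles of the $\rho_i$ are real. It is **elementary** if it is split or $\mathbf p$ is constant. It is **defined over $\mathbb Q$** if each $\rho_i$ is algebraic over $\mathbb Q(t)$.

For $k\ge0$, put
$$
\sigma_k=\sum_ip_i\,(\log\rho_i)^{(k)}.
$$
Thus $\sigma_0=H\circ\gamma$, and $-\sigma_1=\sum p_ir_i'/r_i$ is the expected score. The **index** of $\gamma$ is the least $e\ge0$ such that $\sigma_{e+1}$ is not identically zero, or $\infty$ if there is none.

**Theorem 3.1.** *Let $\gamma$ be an elementary curve of finite index $e$, and let $I$ be a solution. Each of the following conditions implies the next:*

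1. *$I\circ\gamma$ is Lebesgue measurable;*
2. *$I\circ\gamma$ is somewhere bounded;*
3. *$I$ has order at most $e$.*

*If $e\le1$ or $\gamma$ is defined over $\mathbb Q$, then the three conditions are equivalent.*

We first show that $I$ has finite order, then find the order. Throughout, $I=H_L$.

**Lemma 3.2.** *Let $\gamma$ be a curve.*

1. *If $\gamma$ has infinite index, then $I\circ\gamma$ is analytic for every solution $I$.*
2. *If $\gamma$ has finite index, $\mathbf p$ is constant, and $I\circ\gamma$ is somewhere bounded, then $I$ has order $0$.*

**Proof.** Modulo positive constants, the $\rho_i$ generate a finitely generated torsion-free abelian group. Choose positive functions $f_1,\ldots,f_a$ representing a basis, and write $\rho_i=\kappa_i\prod_jf_j^{n_{ij}}$. With $c_0=\sum_ip_iL(\kappa_i)$ and $c_j=\sum_in_{ij}p_i$, we have
$$
I\circ\gamma=c_0+\sum_{j=1}^ac_j\cdot(L\circ f_j),\qquad\sigma_k=\sum_{j=1}^ac_j\,(\log f_j)^{(k)}\quad(k\ge1).\tag{6}
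$$

The functions $f_j'/f_j$ are linearly independent over $\mathbb R$. Indeed, take a compact Riemann surface on which all the $f_j$ are meromorphic. By taking residues, a real relation between the $f_j'/f_j$ gives a real relation between the divisors of the $f_j$. There is then an integer relation, which makes a nontrivial monomial in the $f_j$ constant.

If the index is infinite, then for each $t$, the function $s\mapsto\sum_jc_j(t)f_j'(s)/f_j(s)$ vanishes to infinite order at $t$. So $c_1=\cdots=c_a=0$, proving part 1.

In part 2, the $c_j$ are constants and $c_1,\ldots,c_a$ are not all zero. Let $I\circ\gamma$ be bounded on a compact set $E$ of positive measure. By the linear independence, the analytic map
$$
(t_1,\ldots,t_a)\mapsto\Bigl(\prod_lf_1(t_l),\ \ldots,\ \prod_lf_a(t_l)\Bigr)
$$
has nonzero Jacobian almost everywhere. So it sends $E^a$ to a set of positive measure, on which $\sum_jc_jL(y_j)$ is bounded. By Fubini's theorem, $L$ is somewhere bounded, and is therefore a multiple of $\log$. $\square$

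**Lemma 3.3.** *If $\gamma$ is a split curve of finite index and $I\circ\gamma$ is somewhere bounded, then $I$ has finite order.*

**Proof.** Factorizing the $\rho_i$ gives formulas of the form (6), with $f_j(t)=|t-\theta_j|$ for distinct real numbers $\theta_1,\ldots,\theta_a$ and with rational functions $c_j$. As the index is finite, we may assume that $c_1\ne0$. After discarding $c_0$ and clearing denominators, the $c_j$ are polynomials and
$$
\sum_{j=1}^ac_j(t)L(|t-\theta_j|)
$$
is bounded on a compact set $E$ of positive measure avoiding the $\theta_j$. Translating and reflecting $t$, and shrinking $E$, we arrange that $\theta_1=0$ and $E\subseteq(0,\infty)$.

Let $K$ be the greatest degree of the $c_j$, and put $P_j(x,v)=v^Kc_j(x/v)$. Then
$$
F(x,v)=\sum_jP_j(x,v)L(|x-\theta_jv|)-\Bigl(\sum_jP_j(x,v)\Bigr)L(v)
$$
is bounded on $E'=\{(tv,v):t\in E,\ 1\le v\le2\}$, a compact set of positive area.

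We remove every term except $P_1(x,v)L(x)$. For $j\ge2$, the $j$th term is killed by any $K+1$ differences in the direction $(1,1/\theta_j)$. The term containing $L(v)$ is killed by any $K+1$ differences in the direction $(1,0)$. List each of these directions $K+1$ times, as $w_1,\ldots,w_N$.

Let $bt^m$ be the lowest nonzero term of $c_1$, and put $f(x)=x^mL(x)$. As a polynomial in $v$, the leading term of $P_1$ is $bx^mv^{K-m}$. So for any steps $\eta,h_1,\ldots,h_N$ for which the terms are defined,
$$
\nabla_{(0,\eta)}^{K-m}\,\nabla_{h_1w_1}\cdots\nabla_{h_Nw_N}F(x,v)=(K-m)!\,b\,\eta^{K-m}\,\nabla_{h_1}\cdots\nabla_{h_N}f(x).\tag{7}
$$
Choose $h_l=xy_l$. Since $f(xs)=x^mf(s)+x^mL(x)s^m$ and $N>m$, the right-hand side becomes
$$
(K-m)!\,b\,\eta^{K-m}x^m\,\nabla_{y_1}\cdots\nabla_{y_N}f(1).
$$

The left-hand side of (7) evaluates $F$ at the images of $(x,v)$ under finitely many affine maps, all tending to the identity as $(\eta,y_1,\ldots,y_N)\to0$. The area of the part of $E'$ that such a map sends outside $E'$ tends to $0$. So we can fix a small $\eta>0$ such that for all sufficiently small $y_1,\ldots,y_N$, some $(x,v)\in E'$ has all its images in $E'$. As $x$ is bounded away from $0$ on $E'$, it follows that $\nabla_{y_1}\cdots\nabla_{y_N}f(1)$ is bounded near $0$. Now apply Theorem 2.2. $\square$

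The next two lemmas apply to all curves, elementary or not.

**Lemma 3.4.** *Let $\gamma$ be a curve and $m\ge0$. After removing finitely many points from $J$, there are analytic functions $s_0,\ldots,s_m$, with values in a finite-dimensional subalgebra of $T_m$, such that $s_k\equiv\sigma_k\pmod{\mathfrak m}$ and*
$$
\sum_ip_i(t)\log\widehat{\rho_i(t)}=\sum_{k=0}^m\frac{s_k(t)\,(\delta t)^k}{k!}.\tag{8}
$$
*If $\gamma$ is defined over $\mathbb Q$, we can take $s_k=\sigma_k$.*

**Proof.** Let $\rho$ be one of the $\rho_i$. Choose a nonzero real polynomial $W(t,X)$ with $W(t,\rho(t))=0$, having rational coefficients if $\gamma$ is defined over $\mathbb Q$, and of least degree in $X$ subject to this. Remove the finitely many zeros of $\partial_XW(t,\rho(t))$.

Let $\hat W$ be obtained by applying $x\mapsto\hat x$ to the coefficients of $W$. The new coefficients, taken over all $i$, generate a finite-dimensional subalgebra $\mathcal A$ of $T_m$. Since $\mathfrak m$ is nilpotent in $T_m$, Newton's iteration starting from $\rho$ terminates. It gives an analytic $\mathcal A$-valued function $\tilde\rho\equiv\rho\pmod{\mathfrak m}$ with $\hat W(t,\tilde\rho(t))=0$. If $W$ has rational coefficients then $\tilde\rho=\rho$.

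Fix $t$, and for an analytic $\mathcal A$-valued function $u$, put
$$
\tau(u)=\sum_{k=0}^m\frac{u^{(k)}(t)\,(\delta t)^k}{k!}.
$$
This substitutes a nilpotent element into a Taylor series, so $\tau$ is an $\mathcal A$-algebra homomorphism commuting with $\log$. It sends the identity function to $\hat t$.

Hence $\tau(\tilde\rho)$ and $\widehat{\rho(t)}$ are both roots of $\hat W(\hat t,X)$. They reduce modulo $\mathfrak m$ to the same simple root of $W(t,X)$, so they are equal. Thus $\log\widehat{\rho(t)}=\tau(\log\tilde\rho)$, and we can take $s_k=\sum_ip_i\,(\log\tilde\rho_i)^{(k)}$. $\square$

**Lemma 3.5.** *Let $\gamma$ be a curve of finite index $e$, and let $I$ be a solution of order at most $m$.*

1. *If $I\circ\gamma$ is somewhere bounded, then $I$ has order at most $e$.*
2. *If $m\le e$, and either $m\le1$ or $\gamma$ is defined over $\mathbb Q$, then $I\circ\gamma$ is analytic outside a finite set.*

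**Proof.** Let $\lambda\colon T_m\to\mathbb R$ be the functional defining $I$, and put
$$
G(t,z)=\sum_{k=0}^m\frac1{k!}\lambda\bigl(s_k(t)(\delta z)^k\bigr).
$$
By (8), $I(\gamma(t))=G(t,t)$. In part 2, the terms with $k\ge1$ vanish: either $s_k=\sigma_k=0$, or $m=1$ and $s_1(t)\,\delta z\in\mathfrak m^2$. So $I\circ\gamma=\lambda\circ s_0$ outside a finite set.

For part 1, assume that $e<m$. Work on an interval on which the $s_k$ are analytic and which contains a set $E$ of positive measure where $I\circ\gamma$ is bounded. Expanding the $s_k$ in a basis of $\mathcal A$, we can write
$$
G(t,z)=\sum_{\alpha=1}^Mu_\alpha(t)g_\alpha(z),
$$
where the $u_\alpha$ are linearly independent analytic functions and the $g_\alpha$ are generalized polynomials. Since $\delta$ vanishes on $\mathbb Q$, each $g_\alpha$ is invariant under rational translations.

Being analytic, the $u_\alpha$ remain independent on any set of positive measure. So $E$ has density points $t_1,\ldots,t_M$ with $\det(u_\alpha(t_\beta))\ne0$. Choose rationals $q_\beta$ sufficiently close to the $t_\beta$. Then there is a set $Z$ of positive measure near $0$ such that $Z+q_\beta\subseteq E$ for all $\beta$, and the matrices $(u_\alpha(z+q_\beta))$ have uniformly bounded inverses for $z\in Z$. Now
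$$
I(\gamma(z+q_\beta))=\sum_\alpha u_\alpha(z+q_\beta)\,g_\alpha(z),
$$
so every $g_\alpha$ is bounded on $Z$. It is therefore an ordinary polynomial and, being periodic, constant.

Thus $G(t,-)$ is constant for each $t$, and its component of degree $e+1$ vanishes. This means that $\lambda(s_{e+1}(t)\,\mathfrak m^{e+1})=0$. Choose $t$ with $\sigma_{e+1}(t)\ne0$. Then $s_{e+1}(t)$ is a unit, so $\lambda(\mathfrak m^{e+1})=0$. $\square$

**Proof of Theorem 3.1.** A measurable function on an interval is somewhere bounded. If $I\circ\gamma$ is somewhere bounded, then $I$ has finite order by Lemma 3.2 or 3.3, hence order at most $e$ by Lemma 3.5(1). The last assertion is Lemma 3.5(2). $\square$

In particular, measurability along an elementary curve of index $0$ forces $I=cH$. No curve of positive index does so: by Lemmas 3.2(1) and 3.5(2), all the solutions (1) are measurable along it.

For segments, that is, affine curves, there are just three possibilities.

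**Corollary 3.6.** *The solutions measurable along a given segment in $A_n$ are:*

1. *the multiples of $H$, if the expected score is not identically zero;*
2. *the functions (1), if the expected score vanishes but some likelihood ratio is nonconstant;*
3. *all solutions, if the likelihood ratios are constant.*

**Proof.** Segments are split. Since $p_i''=r_i''=0$, direct calculation gives
$$
2\sigma_1'-\sigma_2=\sum_ip_i\,(\rho_i'/\rho_i)^2.
$$
So the index is $0$, $1$ and $\infty$ in the three cases. Apply Theorem 3.1 and Lemma 3.2(1). $\square$

In $A_2$, the expected score is $(p_1-r_1)r_1'/(r_1r_2)$ when $\mathbf r$ has full support. So every segment in $A_2$ will do, except those on which $\mathbf r$ is constant or $\mathbf p=\mathbf r$. Case 2 also shows that the solutions measurable in the first argument are exactly the functions (1).

**Example 3.7.** Every finite index occurs. Fix $e\ge0$, and for $1<t<2$ and $0\le k\le e$, put
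$$
p_k(t)=\frac1{Z(t)}\binom ek(t+k)^e,\qquad\rho_k(t)=(e+2)(t+k)^{(-1)^k},
$$
where $Z(t)$ makes $\sum p_k=1$. Each $\rho_k$ exceeds $1$. So we can put $r_k=p_k/\rho_k$ and give the remaining $\mathbf r$-mass to one further outcome of $\mathbf p$-mass $0$. This is a split curve in $A_{e+2}$, defined over $\mathbb Q$. By (4),
$$
\sum_kp_k(t)\,(\log\rho_k)'(s)=\frac{e!\,(t-s)^e}{Z(t)\prod_{l=0}^e(s+l)},
$$
so its index is $e$. The solutions measurable along it are exactly those of order at most $e$, and these classes increase strictly with $e$.

**Remarks 3.8.**

1. Algebraicity cannot be dropped, even when $\mathbf p$ is constant. Using a basis of $\mathbb R$ over $\mathbb Q(\sqrt2)$, choose a nonzero additive function $g$ with $g(\sqrt2u)=-\sqrt2g(u)$, and put $L=g\circ\log$. For $0<t<1/2$, let
$$
\mathbf p=\frac{(\sqrt2,\,1,\,0)}{1+\sqrt2},\qquad\mathbf r(t)=\bigl(t,\ t^{\sqrt2},\ 1-t-t^{\sqrt2}\bigr).
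$$
The expected score is positive, and $H_L$ is not a multiple of $H$. Yet $H_L(\mathbf p\,\|\,\mathbf r(t))$ is constant.
2. We do not know whether Theorem 3.1 holds for all algebraic curves. By Lemma 3.5, a counterexample would need a solution that has no finite order.

**Remark 3.9.** The closest earlier results are as follows. Leinster noted that his proof needs measurability only on the segment $\mathbf p=(1,0)$ ([14], Remark 2.7). Gselmann and Maksa ([8], Theorem 2.4) worked with distributions of full support and a weaker symmetry axiom. They used two lines in $A_2$, assuming a bound on a positive-measure subset of a line with $\mathbf r$ constant, and a one-sided bound on such a subset of a line with $\mathbf p$ constant.

Formula (1) appears partway through their proof, as a consequence of the first of these hypotheses and a theorem of Diderrich [4]. So the case of constant $\mathbf r$ in $A_2$, and with it the description of the solutions measurable in the first argument, should be credited to them. Gselmann [7] has related results for additive functions along particular rational functions. Eliminating terms by taking differences, as in Lemma 3.3, is a classical device, familiar from the Darmois–Skitovich theorem. We have not found the score criterion or the higher levels of the hierarchy in the literature.

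## 4 Larger sets

A **model** is a semialgebraic analytic submanifold $M$ of $\mathbb R^n$, contained in $\Delta_n$, whose points all have the same support. Its **likelihood correspondence** is
$$
\Lambda(M)=\Bigl\{(\mathbf p,\mathbf r)\in A_n:\ \mathbf r\in M,\ \sum_{i:\,p_i>0}p_iv_i/r_i=0\text{ for all }\mathbf v\text{ tangent to }M\text{ at }\mathbf r\Bigr\}.
$$
Thus $(\mathbf p,\mathbf r)\in\Lambda(M)$ when $\mathbf r$ is a critical point on $M$ of the log-likelihood $\sum p_i\log r_i$. This is a real version of the correspondence studied by Huh and Sturmfels [9].

If $M$ is a point, then $\Lambda(M)$ is a set on which $\mathbf r$ is constant. If $M$ is the interior of $\Delta_n$, then $\Lambda(M)$ lies in the diagonal. If $M$ is the model of two independent variables, then $H$ restricts on $\Lambda(M)$ to mutual information.

Say that $I$ is **measurable on** a semialgebraic set $S\subseteq A_n$ if it is measurable along every curve in $S$. This holds, for instance, if $I|_S$ is Borel.

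**Theorem 4.1.** *Let $S\subseteq A_n$ be semialgebraic. Suppose that $S$ is convex, or has the form $(P\times R)\cap A_n$ with $P,R\subseteq\Delta_n$, or contains an elementary curve of finite index (such as a segment along which some likelihood ratio varies). The following are equivalent:*

1. *every solution measurable on $S$ is a multiple of $H$;*
2. *some curve in $S$ has expected score not identically zero;*
3. *$S$ is not contained in a finite union of likelihood correspondences.*

The two lemmas that follow hold for every semialgebraic $S\subseteq A_n$. In particular, condition 3 is always necessary for condition 1.

**Lemma 4.2.** *If every curve in $S$ has zero expected score, then some solution vanishes on $S$ and is not a multiple of $H$.*

**Proof.** The set $S$ is defined by sign conditions on finitely many polynomials over a finitely generated field $F\subseteq\mathbb R$. Choose a nonzero derivation $d$ vanishing on $F$. The solution $\sum p_id(r_i)/r_i$ is nonzero but vanishes at all rational pairs, so it is not a multiple of $H$.

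Let $(\mathbf p,\mathbf r)\in S$, and let $\mathbf z$ be a transcendence basis of $F(\mathbf p,\mathbf r)$ over $F$. Apply the implicit function theorem to the minimal polynomials of the coordinates over $F(\mathbf z)$. This gives an analytic map $\phi$ near $\mathbf z$, algebraic over $F$, with $\phi(\mathbf z)=(\mathbf p,\mathbf r)$.

Since $\mathbf z$ is algebraically independent over $F$, a polynomial over $F$ that vanishes at $(\mathbf p,\mathbf r)$ vanishes identically along $\phi$. Any other polynomial keeps its sign nearby. Hence for small $t$, the map $\gamma(t)=\phi(\mathbf z+t\,d(\mathbf z))$ is a curve in $S$. Applying $d$ to the minimal polynomial relations shows that $\gamma'(0)=(d(\mathbf p),d(\mathbf r))$. So $\sum p_id(r_i)/r_i$ is the expected score of $\gamma$ at $0$, which is zero. $\square$

**Lemma 4.3.** *Every curve in $S$ has zero expected score if and only if $S$ lies in a finite union of likelihood correspondences.*

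**Proof.** Curves and likelihood correspondences are semialgebraic. So a curve in such a union lies in a single $\Lambda(M)$ over some subinterval. There $\mathbf r'$ is tangent to $M$, so the expected score vanishes. By analyticity, it vanishes everywhere.

Conversely, take a cylindrical decomposition of $\mathbb R^{2n}$ into analytic semialgebraic cells (see [3]), with the $\mathbf r$-coordinates first, compatible with $S$ and the coordinate hyperplanes. Each cell $C\subseteq S$ projects submersively onto a model $M$. Given $(\mathbf p,\mathbf r)\in C$, every tangent vector to $M$ at $\mathbf r$ is therefore the $\mathbf r$-velocity of a curve in $C$ through $(\mathbf p,\mathbf r)$. If all these curves have zero expected score, then $C\subseteq\Lambda(M)$. $\square$

**Proof of Theorem 4.1.** By the lemmas, it remains to show that condition 2 implies condition 1. Let $\gamma=(\mathbf p,\mathbf r)$ be a curve in $S$ whose expected score is nonzero at $t_0$.

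In all three cases, $S$ contains an elementary curve of finite index. If $S$ is convex, take the segment between two points of $\gamma$ with different likelihood ratios. If $S$ is a product, take $t\mapsto(\mathbf p(t_0),\mathbf r(t))$. So a solution measurable on $S$ has finite order, by Theorem 3.1. Lemma 3.5(1), applied to $\gamma$, shows that its order is $0$. $\square$

Our last theorem needs no algebraicity.

**Theorem 4.4.** *Let $S\subseteq A_n$ be a nonempty $C^1$ submanifold of $\mathbb R^{2n}$ of dimension at least $n$. Any solution whose restriction to $S$ is Lebesgue measurable in local coordinates is a multiple of $H$.*

**Proof.** Let the solution be $I=H_L$. We freely permute the outcomes and replace $S$ by nonempty open subsets. So we may assume that $\mathbf p$ has support $\{1,\ldots,k\}$ throughout, and that the maps $\boldsymbol\rho=(\rho_1,\ldots,\rho_k)$ and $(\mathbf p,\boldsymbol\rho)$ have constant ranks $a$ and $a+b$.

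A tangent vector killed by the derivative of $(\mathbf p,\boldsymbol\rho)$ involves only $r_{k+1},\ldots,r_n$. Hence $a+b\ge n-(n-k)=k$. Also $b\le k-1$, since $\sum p_i=1$, so $a\ge1$. Choose local coordinates $(\mathbf u,\mathbf y)$ on $S$ such that $\mathbf u=(\rho_1,\ldots,\rho_a)$ and every $\rho_i$ depends only on $\mathbf u$.

For fixed $\mathbf u$, the map $\mathbf y\mapsto\mathbf p(\mathbf u,\mathbf y)$ has rank $b$ and takes values in the hyperplane $\sum p_i=1$. So its image contains $b+1$ linearly independent vectors $\mathbf p(\mathbf u,\mathbf y_0),\ldots,\mathbf p(\mathbf u,\mathbf y_b)$. Independence is an open condition. By Fubini's theorem, we can therefore arrange that it holds for all $\mathbf u$ in an open set and that each $I(-,\mathbf y_l)$ is measurable.

Since $b+1>k-a$, some nonzero combination
$$
\mathbf c(\mathbf u)=\sum_l\mu_l(\mathbf u)\,\mathbf p(\mathbf u,\mathbf y_l)
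$$
has $c_{a+1}=\cdots=c_k=0$. On a small open set where this linear system has constant rank, the $\mu_l$ can be chosen continuous. Then
$$
\sum_{i=1}^ac_i(\mathbf u)L(u_i)=\sum_l\mu_l(\mathbf u)\,I(\mathbf u,\mathbf y_l)
$$
is measurable. Some $c_i$ is nowhere zero on an open box. Restricting to almost any line through the box in the $i$th direction shows that $L$ is measurable on an interval. Hence $L$ is a multiple of $\log$. $\square$

**Remark 4.5.** The dimension $n$ in Theorem 4.4 cannot be lowered. The pairs $(\mathbf p,\mathbf p)$ of full support form a manifold of dimension $n-1$ on which every solution vanishes.
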